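# Nonlinear Mean Shift with Group Logarithms: Sharp Termination Conditions and Local Universality over Rigid Motions

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonlinear mean shift clusters camera poses, affine maps and essential matrices by averaging logarithms taken in a group. We determine when this algorithm stops, for all kernels with a convex, Lipschitz, compactly supported profile. On a reductive homogeneous space with small bandwidth $h$, the threshold tolerance for stopping on all data is $\kappa h^2+O(h^3)$ with an explicit $\kappa$. The threshold is zero exactly when the space is naturally reductive. On a Lie group there is a dichotomy at every bandwidth below the injectivity radius of the exponential. An invariant inner product makes every step an ascent step. For any other inner product some data produce endless runs, and also positive topological entropy if the dimension is at least three and the weights are continuous. Over $\mathbf{SE}(2)$ and $\mathbf{SE}(3)$, with any relative weight of rotation and translation, the algorithm is locally universal: for suitable data, and after rescaling space and time, it approximates any prescribed continuous vector field. A closed-form correction restores ascent for small bandwidths.

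**Keywords** Mean shift · Lie groups · Homogeneous spaces · Convergence

## 1 Introduction

Mean shift (Fukunaga and Hostetler 1975; Cheng 1995) owes much of its place in computer vision to one guarantee. With a convex profile, no step lowers the kernel density, so the iteration needs no line search and always meets its stopping test (Comaniciu and Meer 2002). For a large class of kernels the iterates are now also known to converge to a single point (Yamasaki and Tanaka 2024).

Motion parameters do not form a vector space. To cluster them, Tuzel et al. (2005) replaced differences of points by matrix logarithms. Subbarao and Meer (2006, 2009) extended the idea to Riemannian manifolds. Their 2009 paper gives an ascent argument and concludes that the method is convergent on matrix Lie groups, including the group of camera poses.

That argument needs the Riemannian logarithm, whereas the implementations use the logarithm of the group. The two differ for rigid motions, which have no bi-invariant metric (Milnor 1976; Pennec and Arsigny 2013). Khan et al. (2025) show that invariance of the inner product is also what ties the group mean to the sum of squared logarithms. These facts expose a gap in the proof, but they do not say how the algorithm behaves. The unweighted iteration converges locally without any invariant metric (Pennec and Arsigny 2013), and one might expect the same of mean shift with a small window.

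Later analyses concern other iterations. Afsari et al. (2013) study Riemannian averaging and the effect of curvature on the step size. Zhang and Chen (2021) treat directional data. Balasubramanian and Shi (2026) obtain descent and local rates for flat weights with the Riemannian logarithm. Brégier et al. (2018) cluster poses with a different distance.

Here we analyze the algorithm as it is implemented, with compactly supported kernels. The results are as follows.

- For small bandwidths we find the exact geometric condition for termination. When it fails we find the threshold tolerance with its sharp leading constant. It fails for the Euclidean groups, the affine groups and the essential manifold as these are treated by Subbarao and Meer (2009).
- When it fails, and the bandwidth is small, random samples from a suitable smooth density make the iterates circle a fixed closed curve forever.
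- On Lie groups the same condition decides termination at every admissible bandwidth. If it fails, the dimension is at least three and the weights are continuous, the iteration is chaotic for some data.
- Over rigid motions with the usual norms, mean shift approximates *every* vector field on a small scale. It therefore retains no local trace of being a gradient method.

Sections 2 and 3 set up the geometry and Sect. 4 recalls the algorithm. The main theorems are stated in Sect. 5. Section 6 gives an example with three poses and a corrected iteration. The proofs are in the Appendix. Points of a manifold are written in bold and tangent vectors in italics.

## 2 Homogeneous Spaces

### 2.1 Exponential and Logarithm Operators

Let $G$ be a matrix Lie group and $H$ a closed subgroup, with Lie algebras $\mathfrak g$ and $\mathfrak h$. We assume that $\mathcal M=G/H$ is *reductive*: $\mathfrak g=\mathfrak h\oplus\mathfrak m$, where $\mathrm{Ad}(H)$ preserves $\mathfrak m$ and an inner product on it. Write $\mathrm{pr}$ for the projection onto $\mathfrak m$. A Lie group with an arbitrary inner product is the case of trivial $H$.

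A representative $q$ of $\mathbf y=qH$ identifies $T_{\mathbf y}\mathcal M$ with $\mathfrak m$. This gives an invariant Riemannian metric, and the operators

$$\exp_{\mathbf y}(v)=qe^vH,\qquad \log_{\mathbf y}=\exp_{\mathbf y}^{-1}.\tag{1}$$

A bandwidth $h$ is *admissible* if $\exp_{\mathbf y}$ is a diffeomorphism from some ball of radius larger than $h$ onto its image.

Define a quadratic map $a:\mathfrak m\to\mathfrak m$ and a number $\kappa$ by

$$\langle a(v),\eta\rangle=\langle v,\mathrm{pr}[v,\eta]\rangle,\qquad \kappa=\max_{|v|=1}|a(v)|.\tag{2}$$

Note that $a(v)\perp v$. The curve $\exp_{\mathbf y}(tv)$ has covariant acceleration $-a(v)$ (Kobayashi and Nomizu 1969, Sect. X.3). Hence (1) gives the Riemannian operators exactly when $\kappa=0$. Such a space is called *naturally reductive*. On a Lie group, $\kappa=0$ means that the inner product is *invariant*, i.e., every $\mathrm{ad}\,\eta$ is skew-symmetric.

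### 2.2 The Gradient of the Squared Logarithm

Suppose $\log_{\mathbf y}\mathbf x=v$ and we move to $\exp_{\mathbf y}\eta$. The new logarithm $w(v,\eta)$ solves $e^{-\eta}e^vH=e^wH$. Differentiating at $\eta=0$ gives $\partial_\eta w=-J(v)$, where, as operators on $\mathfrak m$,

$$J(v)=\Big(\mathrm{pr}\,\frac{1-e^{-\mathrm{ad}\,v}}{\mathrm{ad}\,v}\Big)^{-1}\mathrm{pr}\;e^{-\mathrm{ad}\,v}.$$

Thus the gradient of $-\frac12|\log_{\mathbf y}\mathbf x|^2$ with respect to $\mathbf y$ is

$$b(v)=J(v)^Tv=v-\tfrac12a(v)+O(|v|^3).\tag{3}$$

Since $J(v)v=v$, we have $\langle b(v),v\rangle=|v|^2$. If $\kappa=0$, the first variation formula gives $b(v)=v$ for small $v$. Since $w(0,\eta)=-\eta$, Taylor's formula gives, for small $h$ and $|v|,|\eta|\le2h$,

$$|w(v,\eta)|^2=|v|^2-2\langle b(v),\eta\rangle+(1+O(h))|\eta|^2.\tag{4}$$

On a Lie group $J(v)=\mathrm{ad}\,v/(e^{\mathrm{ad}\,v}-1)$. The function $x/(e^x-1)+x/2$ is even, so in this case

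$$b(v)+b(-v)=-a(v).\tag{5}$$

## 3 Types of Homogeneous Spaces

### 3.1 Lie Groups

A connected group has an invariant inner product only if it is the product of a compact group and a vector space (Milnor 1976). Therefore $\kappa>0$ for *every* inner product on $\mathbf{SE}(d)$, $\mathbf A(d)$ and $\mathbf{SL}(d)$, $d\ge2$.

Write an element of $\mathfrak{se}(3)$ as $v=(\omega,u)$, with rotation vector $\omega$ and translational part $u$. The usual norms are

$$|v|^2=\alpha|\omega|^2+|u|^2,\qquad\alpha>0.\tag{6}$$

The Frobenius norm has $\alpha=2$. From (2), $a(v)=(0,u\times\omega)$ and $\kappa=1/(2\sqrt\alpha)$. The same formulas hold for the subgroup $\mathbf{SE}(2)$.

### 3.2 Essential Manifold

Here $G=\mathbf{SO}(3)\times\mathbf{SO}(3)$, and $\mathfrak m$ consists of the pairs $(u,u')$ with $u'_z=-u_z$. Equation (49) of Subbarao and Meer (2009) uses the squared norm $|u|^2+|u'|^2-u_z^2$. Only the last term contributes to (2), and

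$$a(u,u')=-\tfrac12u_z\,(e_z\times u,\,-e_z\times u'),\qquad\kappa=\tfrac14.$$

The squared norm $|u|^2+|u'|^2$ gives $\kappa=0$.

### 3.3 Symmetric Spaces

Rotation groups with the Frobenius norm, Grassmann manifolds, and positive definite matrices with the affine-invariant or log-Euclidean metric all have $\kappa=0$.

## 4 Nonlinear Mean Shift

Throughout the paper the profile $k$ is convex and Lipschitz, positive on $[0,1)$ and zero on $[1,\infty)$. The weight $g=-k'$, taken as a right derivative, is then bounded, nonincreasing, and positive exactly on $[0,1)$. Flat weights, truncated normal weights and the biweight kernel are included.

Let $\mathbf x_1,\dots,\mathbf x_n$ be data, with repetitions allowed. Put $v_i=\log_{\mathbf y}\mathbf x_i$ and $g_i=g(|v_i|^2/h^2)$. Summing over the window $|v_i|<h$, define

$$f(\mathbf y)=\sum_ik(|v_i|^2/h^2),\qquad W(\mathbf y)=\sum_ig_i,\qquad m(\mathbf y)=\frac1W\sum_ig_iv_i,\tag{7}$$

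with $m=0$ if the window is empty. The mean shift map is $T(\mathbf y)=\exp_{\mathbf y}m(\mathbf y)$.

A *run* is a sequence $\mathbf y_{j+1}=T(\mathbf y_j)$ that starts at a data point. The algorithm stops the run when $|m(\mathbf y_j)|<\epsilon$. Let

$$\epsilon^*(h)=\sup_{\text{data, runs}}\ \inf_j|m(\mathbf y_j)|.$$

It stops on all data if $\epsilon>\epsilon^*(h)$, and fails to stop on some data if $\epsilon<\epsilon^*(h)$.

We say that *large samples* from a density have a property if, almost surely, the first $n$ of a sequence of independent draws have it for all sufficiently large $n$.

## 5 Theoretical Properties of Nonlinear Mean Shift

### 5.1 Termination

**Theorem 1** *On a reductive homogeneous space, as $h\to0$,*

$$\epsilon^*(h)=\kappa h^2+O(h^3).$$

*If $\kappa=0$ and $h$ is small, $f$ is nondecreasing along every run and $\epsilon^*(h)=0$. If $\kappa>0$ and $h$ is small, an open set of data has runs of period two with steps of length $\kappa h^2-O(h^3)$.*

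The reason is visible in (3). Two points on opposite edges of the window have nearly opposite logarithms, but their gradients share the term $-a(v)/2$. A short step toward their mean can then move away from both.

### 5.2 Circulation

The error in one step is of order $h^2$, but it can accumulate over distances that do not shrink with $h$.

**Theorem 2** *Let $\mathbf c$ be a smooth embedded closed curve in $\mathcal M$. Suppose that at some point of it $\langle a(v),\mathbf c'\rangle\ne0$ for some $v\perp\mathbf c'$. Then there are $r,c_0>0$ such that, for every small $h$, large samples from a suitable smooth density have the following property. The tube of radius $rh$ around $\mathbf c$ contains data points and is mapped into itself by $T$, and every step in it advances along $\mathbf c$ by at least $c_0h^2$, always in the same direction.*

Such curves exist whenever $\kappa>0$, since we may take $a(v)$ as a tangent. On $\mathbf{SE}(3)$ with the norm (6), every embedded closed curve with nonconstant translation qualifies. Indeed, where its translational velocity is nonzero, the quadratic form $\langle a(v),\mathbf c'\rangle$ has rank four and cannot vanish on a hyperplane.

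### 5.3 A Dichotomy for Lie Groups

We now take $\mathcal M=G$ and fix any admissible $h$. A continuous vector field $V$ on $\mathfrak g$ is *realizable* if, for every closed ball $\Omega\subset\mathfrak g$ and every $\delta>0$, there are $r,\tau\in(0,\delta)$ and a smooth compactly supported density, positive on $\exp(r\Omega)$, whose large samples satisfy

$$\big|\,r^{-1}\log T(e^{r\eta})-\eta-\tau V(\eta)\,\big|\le\delta\tau\qquad\text{for all }\eta\in\Omega.\tag{8}$$

In magnified coordinates, mean shift is then an approximate Euler scheme for $\dot\eta=V(\eta)$. For smooth $V$, its orbits in $\Omega$ follow the flow as accurately as we wish over any fixed time.

**Theorem 3** *Let $G$ be a matrix Lie group with any inner product, and let $h$ be admissible.*

*(a) If the inner product is invariant, $f$ is nondecreasing along every run and $\epsilon^*(h)=0$.*

*(b) Otherwise there is a plane $\Pi\subset\mathfrak g$ such that every polynomial field on $\Pi$ extends to a realizable field for which $\Pi$ is invariant and attracting. Large samples from some smooth density have runs with $\inf_j|m(\mathbf y_j)|>0$, so $\epsilon^*(h)>0$.*

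*(c) If the inner product is not invariant, $\dim G\ge3$ and $g$ is continuous, then for large samples from some smooth density, $T$ has positive topological entropy on a compact forward invariant set.*

On the groups of Sect. 3.1, no choice of profile, admissible bandwidth or Mahalanobis norm gives the Euclidean guarantee.

### 5.4 Local Universality over Rigid Motions

**Theorem 4** *Let $G$ be $\mathbf{SE}(2)$ or $\mathbf{SE}(3)$ with any of the norms (6), and let $0<h<\pi\sqrt\alpha$. Then every continuous vector field on $\mathfrak g$ is realizable.*

In a vector space the numerator of the mean shift vector is a gradient, whatever the data. Over $\mathbf{SE}(3)$ the data density is still a single scalar function, yet it controls all six components of the field independently.

The proofs of Theorems 3 and 4 use the edge of the window. We show that the edge makes the ridge fields $\langle b(v),\eta\rangle^l\,v$, $|v|=h$, realizable for every profile. What these fields span is then an algebraic question. Realizing jets in order to embed dynamics is a method from parabolic equations (Poláčik 1995), and the duality for ridge functions follows Lin and Pinkus (1993). The chaotic system in (c) uses the reinjection mechanism of Rössler (1976); see also Guckenheimer et al. (2006).

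## 6 Applications

### 6.1 Three Camera Poses

Take $\mathbf{SE}(3)$ with the Frobenius norm and $h=0.1$, as in the pose experiment of Subbarao and Meer (2009), and use flat weights. Let the data be the identity and the two poses $e^{v_\pm}$ with

$$\omega_\pm=(0,0,\pm0.05),\qquad u_\pm=(0.0015,\ \pm0.07069,\ 0).$$

Since $|v_\pm|^2=0.0099993\ldots<h^2$, the window at the identity contains all three points. The first step is the translation by $(0.001,0,0)$.

Seen from there, the two poses have the same rotation vectors. Their translational parts are

$$(0.0015-0.001\gamma,\ \pm0.070715,\ 0),\qquad\gamma=0.025\cot0.025.$$

The squared norms now exceed $0.0100006$, so only the identity remains in the window. The density has decreased, and the second step returns to the identity. The run never stops for $\epsilon\le10^{-3}$.

### 6.2 A Corrected Iteration

One can keep the density $f$ and the operators (1), and replace $m$ by

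$$\tilde m(\mathbf y)=\frac1W\sum_ig_i\,J(v_i)^Tv_i.\tag{9}$$

Such Jacobian factors are standard in least squares on Lie groups (Barfoot 2017). For rigid motions they are given explicitly in (15).

**Theorem 5** *On a reductive homogeneous space and for small $h$, the iteration $\mathbf y_{j+1}=\exp_{\mathbf y_j}\tilde m(\mathbf y_j)$ never decreases $f$. Started at a data point, it makes at most $\log n/\log(1+\epsilon^2/2h^2)$ steps of length at least $\epsilon$. If $k$ is $C^1$ and piecewise polynomial, it converges to a critical point of $f$.*

## 7 Conclusion

At small bandwidths, mean shift with group logarithms stops for all data and tolerances exactly on naturally reductive spaces. Elsewhere one needs a tolerance above $\kappa h^2+O(h^3)$ or a correction such as (9). For essential matrices it is enough to change one coefficient of the norm.

Our data sets are constructed for the purpose. We do not bound the sample sizes in Theorems 2–4, and the systems in Theorems 3 and 4 appear on a scale much smaller than $h$. We leave open how often endless runs occur on real hypothesis sets, and which other groups are locally universal.

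## Appendix: Proofs

### A.1 Proofs of Theorems 1 and 5

Convexity gives $k(s')-k(s)\ge g(s)(s-s')$, and points outside the current window can only add to $f$. With (4), for $|\eta|\le2h$,

$$f(\exp_{\mathbf y}\eta)-f(\mathbf y)\ge\frac W{h^2}\Big(2\langle\tilde m,\eta\rangle-(1+Ch)|\eta|^2\Big).\tag{10}$$

Constants $C$ depend only on the space. We also have $W\ge f$, because $k(s)=\int_s^1g\le g(s)$. Finally, $f\le nk(0)$ everywhere and $f\ge k(0)$ at a data point.

*Theorem 5.* For $\eta=\tilde m$ and $Ch\le\frac12$, the gain in (10) is at least $W|\tilde m|^2/2h^2$. So $f$ is multiplied by at least $1+|\tilde m|^2/2h^2$. This proves the first two claims, and $\tilde m(\mathbf y_j)\to0$.

For the last claim we follow Absil et al. (2005) and Yamasaki and Tanaka (2024). Since $\nabla f=2W\tilde m/h^2$, the gain is at least $\frac14|\nabla f||\tilde m|$. The iterates lie in the compact support of $f$. Let $\mathbf y^*$ be an accumulation point, which is necessarily critical, and put $\Delta_j=f(\mathbf y^*)-f(\mathbf y_j)$. If some $\Delta_j$ is zero, the sequence is constant from then on.

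Otherwise we use that a $C^1$ subanalytic function satisfies $|\nabla f|\ge c|f-f(\mathbf y^*)|^\vartheta$ near $\mathbf y^*$, for some $c>0$ and $\vartheta\in(0,1)$ (Kurdyka and Parusiński 1994). By concavity, for $\mathbf y_j$ in that neighborhood,

$$\Delta_j^{1-\vartheta}-\Delta_{j+1}^{1-\vartheta}\ge\tfrac c4(1-\vartheta)\,|\tilde m(\mathbf y_j)|.$$

Summing from an iterate close enough to $\mathbf y^*$ shows that the sequence stays in the neighborhood and has finite length. □

*Theorem 1, upper bound.* If $\kappa=0$, then $m=\tilde m$ and Theorem 5 applies. In general (3) gives $2|\tilde m-m|\le\kappa h^2+Ch^3$. For $\eta=m$, the gain in (10) is therefore at least

$$\frac W{h^2}\,|m|\big((1-Ch)|m|-\kappa h^2-Ch^3\big).$$

If a run had $\inf_j|m(\mathbf y_j)|>(\kappa h^2+Ch^3)/(1-Ch)$, then $f$ would grow geometrically, which is impossible.

*Theorem 1, lower bound.* Let $\kappa>0$. Choose a unit vector $e$ with $|a(e)|=\kappa$. Then $z=a(e)/\kappa$ is a unit vector orthogonal to $e$. For $0<t\le\kappa h^2$ put $v_\pm=tz\pm re$, where $r^2+t^2=h^2$. We have $a(v_\pm)=\kappa h^2z+O(h^3)$, so (3) and (4) give

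$$|w(v_\pm,tz)|^2-h^2=t\big(\kappa h^2-t+O(h^3)\big).$$

Both values are positive for $t=\kappa h^2-Ch^3$ with a suitable $C$. Decrease $r$ slightly, so that $|v_\pm|<h<|w(v_\pm,tz)|$ and $g$ is continuous at $|v_\pm|^2/h^2$.

Take as data one point $\mathbf x_0$ and $L$ copies of each of $\exp_{\mathbf x_0}v_\pm$. The copies have equal weights, so $m(\mathbf x_0)\to tz$ as $L\to\infty$. For large $L$ the window at $T(\mathbf x_0)$ contains only $\mathbf x_0$. Hence $T^2(\mathbf x_0)=\mathbf x_0$, and both steps have length $|m(\mathbf x_0)|$. This persists under small changes of all the data. □

### A.2 Sampling

For a density $p$, replace the sums in (7) by integrals against $p$ and call the result $m_p$. On a compact set where the denominator is positive, the sample vector $m$ converges to $m_p$ uniformly, almost surely.

This is the usual uniform law of large numbers. The summands are bounded. Since $g$ has at most countably many jumps, at each $\mathbf y$ they are continuous for almost every $\mathbf x$. Cover the compact set by finitely many neighborhoods on which their expected oscillation is small, and apply the strong law to the central values and to the oscillations.

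It is therefore enough to prove the required inequalities for $m_p$ with a positive margin.

### A.3 Proof of Theorem 2

Parametrize $\mathbf c$ by arc length $t$. Let $Z=\mathbf c'$, and let $Z'$ be its covariant derivative. Give the coordinates $(t,z)$ to the endpoint of the Riemannian geodesic from $\mathbf c(t)$ with initial velocity $hz\perp Z$. Nearby normal spaces are identified by normal parallel transport.

In these coordinates take a density proportional to $P(t,z)=p(t)\nu_t(z)$, with $p>0$ to be chosen. Here $\nu_t$ is the image under $\sigma S(t)^{1/2}$ of a fixed smooth radial density of compact support, positive at zero. The field $S(t)$ is smooth and positive definite, and $\sigma>0$ is small.

The integral over $t$ of $\int\langle a(z),Z\rangle\nu_t(z)\,dz$ is $\sigma^2$ times a linear functional of $S$. By hypothesis this functional is not zero. We fix $S$ so that its value is nonzero.

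*Form of the map.* Let $v$ be the logarithm (1) of the point $(t+hs,z)$ at the point $(t,z_0)$. Then $v/h$ is smooth in all variables up to $h=0$, where it equals $sZ+z-z_0$. Use $v/h$ as the variable of integration. All dependence on $(h,t,z_0)$ then moves into the smooth density, so $m_P/h$ is smooth for small $h$ and $z_0$.

At $h=0$ its tangential component vanishes by the symmetry $s\mapsto-s$. Therefore the map has the form

$$t^+=t+h^2\Psi(t,z_0)+O(h^3),\qquad z^+=\Phi(t,z_0)+O(h),\tag{11}$$

with $\Psi$ and $\Phi$ smooth. Put $\bar g(z)=\int g(s^2+|z|^2)\,ds$, and define $\bar k$ from $k$ in the same way. Both are continuous and positive at zero, and

$$\Phi(t,z_0)=z_0+\frac{\int\bar g(z)\,z\,\nu_t(z+z_0)\,dz}{\int\bar g(z)\,\nu_t(z+z_0)\,dz}.$$

By symmetry $\Phi(t,0)=0$. As $\sigma\to0$, the derivative of the fraction at $z_0=0$ tends to $\int z\,\nabla\nu_t^T\,dz=-I$. So $\|\partial_{z_0}\Phi(t,0)\|\le\frac14$ for small $\sigma$.

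*The drift.* Let $z_0=0$. In normal coordinates at $\mathbf c(t)$, the point $(t+hs,z)$ is

$$h(sZ+z)+h^2\big(\tfrac12s^2Z'-s\langle z,Z'\rangle Z\big)+O(h^3).$$

By Sect. 2.1, $v$ is obtained from this by adding $\frac12h^2a(sZ+z)+O(h^3)$. Put $\rho=|v|^2/h^2$. Since $a(\xi)\perp\xi$, we get

$$\rho=s^2+|z|^2-hs^2\langle z,Z'\rangle+O(h^2),$$

$$\langle v,Z\rangle/h=\tfrac12\partial_s\rho+\tfrac h2\langle a(sZ+z),Z\rangle+O(h^2).$$

Multiply the second line by $g(\rho)P(t+hs,z)$ and integrate. In the first term use $g(\rho)\partial_s\rho=-\partial_sk(\rho)$ and integrate by parts. In the second, $\langle a(sZ+z),Z\rangle$ is $\langle a(z),Z\rangle$ plus a term odd in $s$. Dividing by $h$ and letting $h\to0$ gives

$$2\Psi(t,0)\,p\int\bar g\,\nu_t=(pF)'+pA,\qquad F=\int\bar k\,\nu_t,\quad A=\int\bar g(z)\langle a(z),Z\rangle\nu_t.$$

Let $\mu$ be the mean of $A/F$ around the curve. By the choice of $S$, $\mu/\sigma^2$ has a nonzero limit as $\sigma\to0$. Fix a small $\sigma$ with $\mu\neq0$. The equation $(\log pF)'=\mu-A/F$ has a periodic solution $p$. For this $p$, the right side above is $\mu pF$, so $\Psi(t,0)$ never vanishes.

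Choose $r$ and $c_0$ so that, for $|z_0|\le r$, we have $|\Phi|\le r/2$ and $\Psi$ has one sign with $|\Psi|\ge3c_0$. The theorem follows from (11) and Sect. A.2. □

### A.4 Realization of Ridge Fields

From now on $\mathcal M=G$ and $h$ is admissible. For a smooth function $p$ on $G$, of any sign, let

$$N_p(\mathbf y)=\int_{|v|<h}g(|v|^2/h^2)\,v\;p(\mathbf ye^v)\,j(v)\,dv,$$

where $j(v)\,dv$ is left Haar measure. Define $W_p$ in the same way without the factor $v$. Both are smooth, and $m_p=N_p/W_p$.

**Lemma 1** *Let $|v_0|=h$ and $l\ge0$. There is $p\in C_c^\infty(G)$ such that*

$$N_p(e^\eta)=\langle b(v_0),\eta\rangle^l\,v_0+O(|\eta|^{l+1}).$$

*Proof* The Taylor polynomials of degree $l$ of the maps $\eta\mapsto N_p(e^\eta)$ form a finite-dimensional vector space. Let $F\mapsto\sum_{|I|\le l}\langle c_I,\partial^IF(0)\rangle$ be a functional that vanishes on this space, where $I$ runs over multi-indices. We must show that it vanishes on the ridge field, that is,

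$$\sum_{|I|=l}b(v_0)^I\langle c_I,v_0\rangle=0.\tag{12}$$

For $\mathbf x$ near $e^{v_0}$ and small $\eta$, put $v=\log(e^{-\eta}\mathbf x)$ and $\rho=|v|^2/h^2$. The function $\rho$ is a submersion in $\mathbf x$, so we may differentiate $g(\rho)v$ in $\eta$ by the chain rule, as a distribution in $\mathbf x$. The hypothesis becomes

$$\sum_{i=0}^l\beta_i(\mathbf x)\,g^{(i)}(\rho)=0\qquad\text{at }\eta=0,$$

with smooth $\beta_i$. Since $\nabla_\eta\rho=-2b(v)/h^2$, the value $\beta_l(e^{v_0})$ is $(-2/h^2)^l$ times the left side of (12).

Suppose this value is nonzero. Use $\rho$ as one coordinate and integrate out the others against a narrow nonnegative bump. We obtain a linear ordinary differential equation for $g$ near $1$, with smooth coefficients and a nonvanishing leading coefficient. Distribution solutions of such an equation are classical (Hörmander 1983, Sect. 3.1). As $g$ vanishes to the right of $1$, it vanishes near $1$. This contradicts $g>0$ on $[0,1)$. □

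For a subspace $\Pi\subset\mathfrak g$, let $\mathcal R_\Pi$ be the span of the fields $\langle b(v),\eta\rangle^lv$ on $\mathfrak g$ with $v\in\Pi$, $|v|=h$ and $l\ge0$.

**Lemma 2** *Every $V\in\mathcal R_{\mathfrak g}$ is realizable.*

*Proof* Split $V$ into homogeneous parts $V_l$. Lemma 1 gives $p_l$ with $N_{p_l}(e^\eta)=V_l(\eta)+O(|\eta|^{l+1})$. For $q_r=\sum_lr^{-l}p_l$ we get $N_{q_r}(e^{r\eta})=V(\eta)+O(r)$ on $\Omega$.

To obtain a nonnegative density we add a background that causes no shift. Let $\chi(\mathbf x)=|\det\mathrm{Ad}\,\mathbf x|^{1/2}$. This function is multiplicative, and

$$\chi(e^v)j(v)=\det\frac{\sinh(\mathrm{ad}\,v/2)}{\mathrm{ad}\,v/2}$$

is even in $v$. Hence $N_\chi=0$ and $W_\chi=W_0\chi$ for a constant $W_0>0$.

Let $\psi\ge0$ be a cutoff equal to one on the support of $q_r$ and on all windows centered in $\exp(r\Omega)$. For small $\sigma>0$, the function $p=\psi\chi+\sigma q_r$ is a multiple of a density that is positive on $\exp(r\Omega)$. It satisfies

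$$m_p(e^{r\eta})=\frac\sigma{W_0}\big(V(\eta)+O(r)+O_r(\sigma)\big).$$

Moreover $\log(e^{r\eta}e^m)=r\eta+m+O(r|m|)$ for $|m|\le r$. Put $\tau=\sigma/(rW_0)$. Choosing first $r$ and then $\sigma$ small gives (8) for $m_p$ with $\delta/2$ in place of $\delta$. Section A.2 completes the proof. □

Write $a_\Pi$ and $b_\Pi$ for the orthogonal projections of $a$ and $b$ onto $\Pi$. On the sphere $|v|=h$ of $\Pi$ we have $\langle b_\Pi(v),v\rangle=h^2$. The *direction map* $v\mapsto b_\Pi(v)/|b_\Pi(v)|$ is therefore homotopic to $v/h$, and so it is onto the unit sphere of $\Pi$.

**Lemma 3** *Every $V\in\mathcal R_\Pi$ agrees on $\Pi$ with a realizable field for which $\Pi$ is invariant and attracting. For that field, let an orbit of the magnified map (8) start within $\delta$ of $\Pi$. While it is in $\Omega$, it stays within $O(\delta)$ of $\Pi$, and its polygon with time step $\tau$, projected to $\Pi$, solves $\dot\eta=V(\eta)+O(\delta)$.*

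*Proof* Use the direction map of $\mathfrak g$ to choose successively $v_i$, $i=1,\dots,\operatorname{codim}\Pi$, of length $h$, with $b(v_i)$ orthogonal to $\Pi$ and to $v_1,\dots,v_{i-1}$. The matrix $B_{ij}=\langle b(v_i),v_j\rangle$ is triangular with diagonal $h^2$. So the forms $\zeta_i=\langle b(v_i),\eta\rangle$ are coordinates on $\mathfrak g/\Pi$.

The field $V-\sum_i\zeta_iv_i$ lies in $\mathcal R_{\mathfrak g}$ and equals $V$ on $\Pi$. Since $V$ takes values in $\Pi$, it gives the stable equation $\dot\zeta=-B\zeta$. Under (8), $\zeta^+=(I-\tau B)\zeta+O(\delta\tau)$, so $\zeta$ remains $O(\delta)$. The last assertion follows because the field is Lipschitz on bounded sets. □

A *relation on* $\Pi$ is a homogeneous polynomial map $P:\Pi\to\Pi$ such that

$$\langle P(b_\Pi(v)),v\rangle=0\qquad\text{for all }v\in\Pi,\ |v|=h.\tag{13}$$

The linear functionals on homogeneous fields of degree $l$ on $\Pi$ are $V\mapsto\langle P(\partial),V\rangle$, with $P$ homogeneous of degree $l$. On a ridge field such a functional is $l!$ times the left side of (13). Thus relations are exactly the functionals that annihilate the restrictions of the ridge fields. If the only relation is zero, $\mathcal R_\Pi$ restricts onto all polynomial fields on $\Pi$.

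**Lemma 4** *Suppose $a_\Pi$ is not identically zero on $\Pi$. If $\dim\Pi=2$, every relation is zero. If $\dim\Pi=3$, any two relations are parallel at every point.*

*Proof* The zeros of $a_\Pi$ form a null subset of the sphere, and so does their image under the smooth direction map. Let $\xi$ be a unit vector outside this image. Choose $v$ and $v'$ that are mapped to $\xi$ and $-\xi$. Clearly $v'\ne v$.

If $v'=-v$, then $a_\Pi(v)$ is a multiple of $\xi$ by (5). It is orthogonal to $v$, whereas $\langle\xi,v\rangle>0$, so it is zero. This contradicts the choice of $\xi$.

Hence $v$ and $v'$ are independent. By (13) and homogeneity, $P(\xi)$ is orthogonal to both for every relation $P$. This holds for almost every $\xi$, which proves the lemma. □

### A.5 Proof of Theorem 3

(a) The operators (1) are Riemannian, so in (7) we may replace $|v_i|$ by the Riemannian distance. The differential $(1-e^{-\mathrm{ad}\,v})/\mathrm{ad}\,v$ of the exponential has norm at most one, because $\mathrm{ad}\,v$ is skew-symmetric. Hence the distance from $e^m$ to $e^{v_i}$ is at most $|v_i-m|$. By convexity the gain in $f$ is at least

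$$h^{-2}\sum_ig_i\big(|v_i|^2-|v_i-m|^2\big)=W|m|^2/h^2\ge f\,|m|^2/h^2.$$

Since $f$ is bounded, $m(\mathbf y_j)\to0$.

(b) Choose $v$ with $a(v)\ne0$ and let $\Pi$ be spanned by $v$ and $a(v)$. The first claim follows from Lemmas 3 and 4.

Identify $\Pi$ with $\mathbb C$ and realize $\dot\eta=i\eta+(1-|\eta|^2)\eta$. This field has no zero in the annulus $\frac12\le|\eta|\le2$ and points strictly into it on the boundary. By Lemma 3, for small $\delta$, orbits that start over the annulus and within $\delta$ of $\Pi$ stay over it forever, with steps bounded below. These starting points have positive probability, so large samples contain some of them.

(c) *A family of realizable systems.* Enlarge $\Pi$ to dimension three. Choose $v_0\in\Pi$ with $|v_0|=h$ and $a_\Pi(v_0)\ne0$. If there is a nonzero relation $P_0$, require also that $\langle P_0,v_0\rangle\not\equiv0$. By Lemma 4, no nonzero relation is then everywhere orthogonal to $v_0$. By duality, $\mathcal R_\Pi$ yields every polynomial field on $\Pi$ up to a field parallel to $v_0$.

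On $\Pi$ use the coordinates $x=\langle a(v_0),\eta\rangle$, a second independent linear form $y$ vanishing on $v_0$, and $z=\langle b(v_0),\eta\rangle$. The fields $z^lv_0$ lie in $\mathcal R_\Pi$, and so does $xv_0$ by (5). For any polynomials $V_1,V_2$ there is therefore a polynomial $V_3$ such that

$$\dot x=V_1,\qquad\dot y=V_2,\qquad\dot z=\Lambda(x-z^3+3z)+V_3\tag{14}$$

comes from $\mathcal R_\Pi$ for every $\Lambda$.

*The return map.* Choose a smooth model for $(V_1,V_2)$ as follows. For $z\ge\frac12$ it is $(-y,1)$. For $z\le-\frac12$ it is $(1,U(x,y))$. Here $U=0$ for $x\ge-1$, and the passage from $x=-2$ to $x=-1$ changes $y$ by the affine map $A$ with $A(3)=-3$ and $A(\sqrt{12})=3$. Approximate the model closely by polynomials on a large box, and then take $\Lambda$ large.

Start on the section $\Sigma=\{x=0,\ |y|\le2,\ -3\le z\le-1\}$. The sign of $x-z^3+3z$ determines the following course, in which $o(1)$ refers to $\Lambda\to\infty$.

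1. The levels $z=\pm3$ cannot be crossed outward, and $z=-1$ cannot be crossed upward before $x=2-o(1)$.
2. Once $x$ exceeds $2$ by any fixed amount, $z$ is driven above $1$ in time $o(1)$. For $x$ near $2$, the strip $|z|\le\frac12$ is crossed in time $O(1/\Lambda)$. So the solution switches to the upper field at $x=2+o(1)$.
3. The upper model conserves $x+y^2/2$. It reaches $x=-2$, with $\dot x<0$, when $y$ has become $\sqrt{y^2+8}$.
4. By the argument of steps 1 and 2 with signs reversed, the solution switches back at $x=-2+o(1)$ and not earlier. It then follows the lower field to $x=0$.

Thus the solution returns transversally, in bounded time, with $-3<z<-1$. Its $y$ coordinate is within $\frac12$ of $F(y)=A(\sqrt{y^2+8})$. Note that $F(\pm1)=-3$ and $F(\pm2)=3$.

*Entropy.* Apply Lemma 3 to (14). For small $\delta$, each projected polygon returns in the same way from any crossing of $\Sigma$, with an error in $y$ below $1$. Start the orbits on the segment $x=0$, $z=-2$, $|y|\le2$. Since $g$ is continuous, so is $T$. The coordinate $y_j$ of the $j$th crossing is therefore continuous in the starting point, as long as the earlier crossings lie in $\Sigma$.

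Let $I_\pm=\pm[1,2]$. Suppose that on a compact interval of starting points the range of $y_j$ is $I_+$ or $I_-$. Then $y_{j+1}$ covers $[-2,2]$, so each of $I_+$ and $I_-$ is its range on some subinterval. By nested intervals, every infinite sequence of signs is the itinerary of an orbit.

The closure of the union of these orbits is compact and forward invariant. Two orbits that remain close enough at every step have close crossings, by transversality, and hence the same itinerary. A lap takes at most $C/\tau$ steps. So there are $2^j$ orbits that separate by a fixed distance within $Cj/\tau$ steps, and the entropy is positive. □

### A.6 Proof of Theorem 4

Rescaling translations and $h$, we may assume $\alpha=1$ and $h<\pi$. By Lemma 2, duality and the Weierstrass theorem, it suffices to show that every relation $P=(P_r,P_t)$ on $\mathfrak g$ is zero. The subscripts denote rotational and translational parts. We treat $\mathbf{SE}(3)$ first.

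*Step 1: the vector $b$.* Write $\omega=\theta e$ with $|e|=1$. Split vectors into parts parallel and perpendicular to $e$, and put $\gamma=\frac\theta2\cot\frac\theta2$. If $t$ is the translation of the pose $\exp v$, then $u=Dt$, where

$$Dt=t_\parallel+\gamma t_\perp-\tfrac12\omega\times t.$$

Hence $|v|^2=2E(\omega,t)$, where $2E=\theta^2+|t_\parallel|^2+\beta|t_\perp|^2$ and $\beta=\gamma^2+\theta^2/4$.

To first order, left multiplication by $\exp(-\eta)$ changes $(\omega,t)$ by $(-D\eta_r,\,-\eta_r\times t-\eta_t)$. Since $E$ is invariant under simultaneous rotation of $\omega$ and $t$, this has the same effect on $E$ as $(-D^T\eta_r,-\eta_t)$. So $b_r=D\nabla_\omega E$ and $b_t=\nabla_tE$. Using $\beta'/2\beta=(1-\gamma)/\theta$, we obtain

$$\begin{aligned}b_r&=\Big(\theta+\frac{1-\gamma}\theta|u_\perp|^2\Big)e+\frac{1-\gamma^2-\theta^2/4}\theta\,(e\cdot u)\,u_\perp,\\ b_t&=u_\parallel+\gamma u_\perp+\tfrac12\,\omega\times u.\end{aligned}\tag{15}$$

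*Step 2: $\gamma$ is a free variable.* Denote the right side of (15) by $b(v,\gamma)$. Then $P(b(v,\gamma))\cdot v$ is a polynomial in $\gamma$. Its coefficients are rational in $v$, with powers of $\omega\cdot\omega$ as denominators.

Restrict it to a curve $v=(\theta e,\sqrt{h^2-\theta^2}\,e')$, $0<\theta<h$, with fixed unit vectors $e,e'$. The coefficients become algebraic functions of $\theta$. By (13), $\frac\theta2\cot\frac\theta2$ is a root. This function has infinitely many poles and is not algebraic, so all the coefficients vanish.

These curves cover a dense subset of the real sphere, which is Zariski dense in the irreducible complex quadric $v\cdot v=h^2$. Extending the dot product bilinearly, we conclude that

$$P(b(v,\gamma))\cdot v=0\quad\text{for all complex }v,\gamma\text{ with }v\cdot v=h^2,\ \omega\cdot\omega\ne0.\tag{16}$$

*Step 3: $P_t=0$ and $P_r(\xi)\cdot\xi_r=0$.* Fix a real $\xi=(Re,\xi_t)$ with $R>0$ and $|e|=|\xi_t|=1$. Write $\xi_t=\xi_\parallel+\xi_\perp$, and assume $q=|\xi_\perp|^2\in(0,1)$. For complex $\lambda,c,s$ with $c^2+s^2=1$ and $s\ne0$, set

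$$\gamma=c,\qquad\omega=2se,\qquad u=\lambda(\xi_\parallel+c\,\xi_\perp-s\,e\times\xi_\perp).$$

The condition $v\cdot v=h^2$ reads $\lambda^2=L(c)$, where $L(c)=h^2-4+4c^2$. Since $\gamma^2+\theta^2/4=1$, formula (15) then reduces to

$$b_t=\lambda\xi_t,\qquad b_r=\frac{s\,M(c)}{1+c}\,e,\qquad M(c)=2(1+c)+\tfrac q2L(c).$$

To obtain $b=\lambda\xi$, consider the equation

$$\frac{(1-c)M(c)^2}{(1+c)L(c)}=R^2.\tag{17}$$

Its numerator and denominator are coprime. Indeed $M(-1)=qh^2/2\ne0$, while at a zero of $L$ we have $c\ne\pm1$ and $M=2(1+c)$. The left side is thus a rational function of degree five. For all but finitely many $R$, (17) has five distinct roots, and $(1-c^2)LM\ne0$ at each of them.

For each root take either value $s=\pm\sqrt{1-c^2}$, and put $\lambda=sM/((1+c)R)$. Then $\lambda^2=L\ne0$ and $b(v,\gamma)=\lambda\xi$. By (16) and homogeneity, $P(\xi)\cdot v/\lambda=0$, which reads

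$$\frac{2R(1+c)}{M(c)}\,P_r\cdot e+P_t\cdot\xi_\parallel+c\,P_t\cdot\xi_\perp-s\,P_t\cdot(e\times\xi_\perp)=0.$$

Comparing the two signs of $s$ gives $P_t\cdot(e\times\xi_\perp)=0$. What remains says that

$$2R(1+c)\,P_r\cdot e+M(c)\big(P_t\cdot\xi_\parallel+c\,P_t\cdot\xi_\perp\big)$$

has five roots in $c$. Its degree is at most three, so it is the zero polynomial. Since $M$ has degree exactly two, $P_t\cdot\xi_\perp$, $P_t\cdot\xi_\parallel$ and $P_r\cdot e$ all vanish.

Positive multiples of the vectors $\xi$ considered here are dense. Hence every relation satisfies $P_t\equiv0$ and $P_r(\xi)\cdot\xi_r\equiv0$.

*Step 4: $P_r=0$.* Return to the real sphere and the true value of $\gamma$. By (13) and Step 3, $P_r(b(v))$ is orthogonal to both $\omega$ and $b_r(v)$. Since $\beta>1$ for $0<\theta<\pi$, the coefficient of $u_\perp$ in $b_r$ is nonzero on a dense subset of the sphere. Hence $P_r(b(v))\cdot u=0$ on the whole sphere. This says that $(0,P_r)$ is also a relation. Step 3 applied to it gives $P_r=0$.

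For $\mathbf{SE}(2)$, the axis $e$ is fixed, $u_\parallel=\xi_\parallel=0$ and $q=1$. Steps 1–3 apply as written and already give $P=0$. □
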